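\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\setlist[enumerate]{label=(\roman*)}

\newcommand{\pr}{\operatorname{\mathsf P}}
\newcommand{\ex}{\operatorname{\mathsf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\eta_\dagger}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Necessary and sufficient conditions for consistency in unrestricted Fr\'echet regression with a covariate-dependent tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

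\begin{abstract}
In Fr\'echet regression with log-linear scale and constant tail index, every near-maximizer of the likelihood over the full parameter space is known to be consistent, under no assumption on the covariates other than identifiability. We let the tail index be log-linear in a covariate vector $W$ and determine exactly when this theorem remains true. The answer involves a leverage function $\lambda$ computed from the law of $W$. Weak consistency holds for all scale covariates if and only if $t\pr[\lambda(W)>t]\to0$, and strong consistency if and only if $\ex[\lambda(W)]<\infty$. A finite first moment of $W$ is sufficient, whereas no moment of lower order guarantees even the existence of a maximizer. We also prove that the global maximizer is asymptotically unique and normal whenever the Fisher information is finite. For a constant tail index, this reduces an exponential moment assumption to a second moment.
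\end{abstract}

\section{Introduction}

The Fr\'echet distribution is the standard model for maxima of heavy-tailed observations. When covariates are recorded, its scale is usually given a log-linear specification. The covariates may also affect the heaviness of the tail, and a log-linear link is then a natural choice for the tail index too \citep{WT}. On the logarithmic scale, the result is the multiplicative heteroscedasticity model of \citet{Harvey} with Gumbel errors.

General conditions for the consistency of maximum likelihood estimators and their approximate versions go back to \citet{Wald} and \citet{Perlman}, but they are hard to verify in such models. \citet{BSS} prove consistency for extreme value regressions in which the shape may depend on the covariates, provided that both the parameter space and the covariate space are compact. \citet{RS} remove both restrictions for the Fr\'echet model with constant tail index. Their Theorem~4.1 gives weak consistency of every near-maximizer of the conditional likelihood under identifiability alone. Their Theorem~5.1 gives asymptotic normality of the conditional maximum likelihood estimator (CMLE) when the covariates have a moment generating function near the origin. They leave open the case of a covariate-dependent tail index, as well as the possibility of a weaker moment assumption.

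This paper addresses both questions. We observe independent copies $(Y_i,X_i,W_i)$, $i=1,\dots,n$, of a random element $(Y,X,W)$ of $(0,\infty)\times\R^p\times\R^q$ such that
\begin{equation}\label{eq:model}
\pr[Y\le y\mid X=x,W=w]
=\exp\biggl[-\Bigl(\frac{y}{\exp(\beta^\tr x)}\Bigr)^{-\exp(\tau^\tr w)}\biggr],\qquad y>0.
\end{equation}
The parameter $\eta=(\tau,\beta)$ ranges over all of $\R^q\times\R^p$. The vectors $X$ and $W$ may overlap, and the first coordinate of $W$ is always equal to one. The model of \citet{RS} is the case $q=1$.

Our main result characterizes the laws of $W$ for which their consistency theorem, with its complete freedom in $X$, holds in \eqref{eq:model}. It does the same for almost sure convergence. The obstruction is that one response can be fitted exactly while the tail index at that observation is made very large. We measure the possible gain by a function $\lambda$, and the two criteria turn out to be the conditions of the weak and the strong law of large numbers for $\lambda(W)$. For example, let $W=(1,V,V^2)$ with $V$ Pareto of index $a$, and let $X$ contain an intercept. The CMLE is then strongly consistent for $a>1$ and only weakly consistent for $a=1$. For $a<1$, it fails to exist with probability bounded away from zero. Our second result is asymptotic normality under finiteness of the Fisher information.

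Section~\ref{sec:model} sets up the likelihood, and Section~\ref{sec:lev} develops the leverage function. Sections~\ref{sec:cons} and~\ref{sec:an} treat consistency and asymptotic normality, and Section~\ref{sec:concl} discusses what remains open. The proofs are in Appendices~\ref{app:model} to~\ref{app:an}.

Vectors are columns, $\norm\cdot$ is the Euclidean or operator norm, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The true parameter is $\ed=(\tau_\dagger,\beta_\dagger)$, and $\gamma$ is Euler's constant. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{The Regression Model and Its Likelihood}\label{sec:model}

\subsection{The Objective Function}

Let $g(t)=t-e^t$, so that $g(t)\le-\max(1,|t|)$. Up to a term free of $\eta$, the average conditional log-likelihood is
\[
M_n(\eta)=\frac1n\sum_{i=1}^n\Bigl\{\tau^\tr W_i+g\bigl(e^{\tau^\tr W_i}(\beta^\tr X_i-\ln Y_i)\bigr)\Bigr\}.
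\]
We center it at the true parameter. Put
\[
U=e^{\tau_\dagger^\tr W}X,\qquad G=e^{\tau_\dagger^\tr W}(\ln Y-\beta_\dagger^\tr X).
\]
Then $G$ is standard Gumbel and independent of $(U,W)$, and its density is at most $1/e$. For $\theta=(\delta,b)=\eta-\ed$, write $h_i=\delta^\tr W_i$ and $r_i=G_i-b^\tr U_i$, and define
\[
\ell(h,r)=h+g(-e^hr),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell(h_i,r_i).
\]
We have $M_n(\eta)-M_n(\ed)=L_n(\theta)-L_n(0)$ and $L_n(0)\le-1$. Moreover,
\begin{equation}\label{eq:ell}
\ell(h,r)\le h-e^h|r|\le\min(h,-\ln|r|).
\end{equation}

\subsection{Identifiability and the Asymptotic Criterion Function}

The following condition is in force throughout the paper.

\begin{condition}\label{cond:id}
Neither $X$ nor $W$ lies almost surely in a proper linear subspace.
\end{condition}

Write $\ell_\theta=\ell(\delta^\tr W,G-b^\tr U)$ and $L(\theta)=\ex[\ell_\theta]$.

\begin{lemma}[Unique maximizer]\label{lem:KL}
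For all $\theta$ and all $T\ge0$, we have $\ex[(\ell_\theta-T)_+]\le e^{-T}$. In particular, $L$ is well defined with values in $[-\infty,\infty)$. Furthermore, $L(\theta)<L(0)=-1-\gamma$ for $\theta\ne0$.
\end{lemma}

\subsection{Existence of the CMLE}

The CMLE $\hat\eta_n$ is any measurable choice of a global maximizer of $M_n$, defined arbitrarily if there is none. For $\eps>0$, put
\[
\Delta_n(\eps)=\sup_{\norm{\eta-\ed}\ge\eps}M_n(\eta)-M_n(\ed).
\]
If $\Delta_n(\eps)<0$, then by continuity a global maximizer exists, and all of them lie within distance $\eps$ of $\ed$. Existence is not automatic, since heteroscedastic likelihoods can be unbounded \citep{CB}. In our model this happens as follows.

\begin{lemma}[Unbounded likelihood]\label{lem:unb}
Suppose that there are $j\le n$ and $\delta\in\R^q$ such that $X_j\ne0$, $\delta^\tr W_i\le0$ for all $i\ne j$, and $\sum_{i=1}^n\delta^\tr W_i>0$. Then $\sup_\eta M_n(\eta)=\infty$.
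\end{lemma}

Take $X=1$ and $W=(1,V)$ with $V$ uniform on $(0,1)$. The lemma applies, with $\delta^\tr W=V-1/(2n)$, whenever one $V_j$ exceeds $1/2$ and the others are below $1/(2n)$. This has positive probability for every $n$. The proof of \citet{RS} rests on the integrability of the maximal log-likelihood of a block of fixed size (their Lemma~4.4). It therefore does not extend to \eqref{eq:model}, even for bounded covariates.

\section{A Leverage Function and Its Laws of Large Numbers}\label{sec:lev}

This section involves only the law of $W$. Let $\phi(h)=e^h-1-h$. This function is convex and nonnegative, and
\begin{equation}\label{eq:phi}
\phi(h)\ge|h|-1,\qquad \phi(sh)\le s\phi(h)\quad\text{for }s\in[0,1].
\end{equation}

\begin{definition}[Leverage function]
For $t>0$ and $w\in\R^q\setminus\{0\}$, let
\begin{align*}
D_t&=\{\delta\in\R^q:\ex[\phi(\delta^\tr W)\wedge t]\le1\},\\
\lambda(w)&=\sup\{t>0:\delta^\tr w>t\text{ for some }\delta\in D_t\}.
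\end{align*}
\end{definition}

The sets $D_t$ decrease in $t$ and equal $\R^q$ for $t\le1$, so $\lambda\ge1$. Informally, $D_n$ consists of the changes in $\tau$ that can be made at a log-likelihood cost of order $n$ in a sample of size $n$. If $\lambda(w)$ is much larger than $n$, one exactly fitted observation at $w$ repays that cost.

\begin{lemma}\label{lem:lambda}
The function $\lambda$ is Borel measurable and has the following properties.
\begin{enumerate}
\item There are finite $t_0$ and $R$ such that $\norm\delta\le R$ for all $\delta\in D_t$ and $t\ge t_0$. Hence $\lambda(w)\le\max(t_0,R\norm w)$.
\item On $\{\lambda>t\}$ there is a Borel map $w\mapsto\delta_t(w)\in D_t$ with $\delta_t(w)^\tr w=t$.
\item If $\delta^\tr w\ge t>0$, then $\ex[\phi(\delta^\tr W)\wedge t]\ge t/\lambda(w)-1$.
\item $t\pr[\lambda(W)>t]\le8q$ for all $t>0$.
\end{enumerate}
\end{lemma}

The quantity that appears in the likelihood is a sample version of $\lambda$, in which $\delta$ may depend on all the data. For $n>k\ge1$, define
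\[
\Lambda_{n,k}=\max_{\substack{I\subset\{1,\dots,n\}\\|I|=k}}\ \max_{j\in I}\ \sup_{\delta\in\R^q}\
\frac{\delta^\tr W_j}{n+\sum_{i\le n,\,i\notin I}\phi(\delta^\tr W_i)}\in[0,\infty].
\]
The next lemma lets us replace a data-dependent $\delta$ by a fixed one at the price of a constant factor. It is a probabilistic form of the fractional Helly theorem of \citet{KL}. Its short proof, included for completeness, follows the standard argument; see \citet[Section~8.1]{Mat} and \citet{CC}.

\begin{lemma}\label{lem:helly}
Let $\zeta_1,\dots,\zeta_{q+1}$ be iid, and let $F(\delta,\zeta)$ be real-valued, convex in $\delta\in\R^q$ and measurable in $\zeta$. Then
\[
\pr\bigl[\exists\,\delta:F(\delta,\zeta_i)\le0\text{ for all }i\bigr]
\le(q+1)\sup_\delta\pr[F(\delta,\zeta_1)\le0].
\]
\end{lemma}

\begin{theorem}\label{thm:lev}
Fix $k\ge1$. If $t\pr[\lambda(W)>t]\to0$ as $t\to\infty$, then $\Lambda_{n,k}\to0$ in probability. If $\ex[\lambda(W)]<\infty$, then $\Lambda_{n,k}\to0$ almost surely.
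\end{theorem}

\section{Consistency}\label{sec:cons}

We first compare the likelihood with a version whose summands are bounded above. Wald's argument applies to that version, and Theorem~\ref{thm:lev} controls the difference.

\subsection{Truncation}

For $T\ge0$, put $L_n^T(\theta)=n^{-1}\sum_{i=1}^n\{\ell(h_i,r_i)\wedge T\}$. For $b\in\R^p$ and $n>2p$, let $I(b)$ contain the indices of the $2p$ smallest values of $|r_i|$, with ties broken by index. Outside $I(b)$, the residuals cannot be very small.

\begin{lemma}[Small residuals]\label{lem:res}
Let $C_0=2e^{1/2}(p+1)^{1/8}$. Almost surely, for all sufficiently large $n$,
\begin{equation}\label{eq:res}
\sup_{b\in\R^p}\frac1n\sum_{i\notin I(b)}|r_i|^{-1/8}\le C_0.
\end{equation}
\end{lemma}

\begin{lemma}[Truncation error]\label{lem:trunc}
Suppose that \eqref{eq:res} holds and that $\Lambda_{n,2p}\le1/(36p)$. Then, for all $T\ge0$ and all $\theta$ with $L_n(\theta)\ge-2$,
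\[
L_n(\theta)\le L_n^T(\theta)+8C_0e^{-T/8}+18p(6+16C_0)\Lambda_{n,2p}.
\]
\end{lemma}

For the truncated criterion, we borrow from \citet{RS} the idea of compactifying by directions at infinity. The margin $c$ below does not depend on $T$.

\begin{lemma}[Separation]\label{lem:wald}
For every $\eps>0$ there is $c\in(0,1/4)$ such that, for every $T\ge0$,
\[
\limsup_{n\to\infty}\ \sup_{\norm\theta\ge\eps}L_n^T(\theta)\le L(0)-c\qquad\text{almost surely.}
\]
\end{lemma}

\subsection{Necessary and Sufficient Conditions}

We say that \emph{weak consistency holds} if every estimator sequence $\tilde\eta_n$ with $M_n(\tilde\eta_n)\ge M_n(\ed)-o_{\pr}(1)$ converges to $\ed$ in probability. This is the conclusion of Theorem~4.1 in \citet{RS}. We say that \emph{strong consistency holds} if every estimator sequence with $M_n(\tilde\eta_n)\ge M_n(\ed)-o(1)$ almost surely converges to $\ed$ almost surely. The phrase ``for every $X$'' refers to every $p\ge1$ and every joint law of $(X,W)$ that has the given marginal for $W$ and satisfies Condition~\ref{cond:id}.

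\begin{theorem}\label{thm:main}
Fix the law of $W$ in the model \eqref{eq:model}.
\begin{enumerate}
\item Weak consistency holds for every $X$ and every $\ed$ if and only if
\begin{equation}\label{eq:weak}
\lim_{t\to\infty}t\pr[\lambda(W)>t]=0.
\end{equation}
In that case the CMLE exists with probability tending to one, and $\hat\eta_n\to\ed$ in probability.
\item Strong consistency holds for every $X$ and every $\ed$ if and only if
\begin{equation}\label{eq:strong}
\ex[\lambda(W)]<\infty.
\end{equation}
In that case, almost surely, the CMLE exists for all large $n$ and $\hat\eta_n\to\ed$.
\item For every $\ed$ there is an $X$ of dimension $q+1$ with the following properties. If \eqref{eq:weak} fails, then $\limsup_n\pr[\Delta_n(1/2)\ge1]>0$. If \eqref{eq:strong} fails, then almost surely $\Delta_n(1/2)\ge1$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Part~(iii) shows that failure is not confined to special parameter values: it occurs even if the true tail index is constant. Combining the theorem with Lemma~\ref{lem:lambda}(i) gives simple sufficient conditions.

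\begin{corollary}\label{cor:moment}
For every $X$ and every $\ed$, weak consistency holds if $t\pr[\norm W>t]\to0$, and strong consistency holds if $\ex\norm W<\infty$.
\end{corollary}

For $W=1$, this is the theorem of \citet{RS} together with its almost sure version.

\subsection{Explicit Thresholds}

In the following two families, the criteria \eqref{eq:weak} and \eqref{eq:strong} are also necessary for the CMLE itself, for every $X$ that contains an intercept.

\begin{proposition}[Polynomial specification]\label{prop:poly}
Let $W=(1,V,\dots,V^d)$ with $d\ge1$, where $\pr[V>v]=v^{-a}$ for $v\ge1$ and $a>0$. Assume that $\pr[X=0]=0$.
\begin{enumerate}
\item If $a>d-1$, then \eqref{eq:strong} holds.
\item If $a=d-1$, then \eqref{eq:weak} holds, but almost surely $\sup_\eta M_n(\eta)=\infty$ for infinitely many $n$.
\item If $a<d-1$, then $\liminf_n\pr[\sup_\eta M_n(\eta)=\infty]>0$.
\end{enumerate}
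\end{proposition}

Here $\ex\norm W^s<\infty$ if and only if $a>sd$. Thus \eqref{eq:strong} is strictly weaker than a first moment. On the other hand, for any $s<1$ we can choose $sd<a<d-1$. The first moment in Corollary~\ref{cor:moment} therefore cannot be replaced by one of lower order.

With a single covariate, every Pareto tail is allowed, and the threshold lies among the slowly varying tails.

\begin{proposition}[One covariate]\label{prop:one}
Let $W=(1,V)$, where $\pr[V>v]=\exp\{-(\ln v)^\kappa\}$ for $v\ge1$ and $0<\kappa<1$. Assume that $\pr[X=0]=0$. If $\kappa>1/2$, then \eqref{eq:strong} holds. If $\kappa\le1/2$, then $\liminf_n\pr[\sup_\eta M_n(\eta)=\infty]>0$.
\end{proposition}

\section{Asymptotic Normality}\label{sec:an}

Recall that $U=\exp(\tau_\dagger^\tr W)X$. The Fisher information of the model is
\[
\mathcal I=\begin{pmatrix}
\{\pi^2/6+(1-\gamma)^2\}\ex[WW^\tr]&(1-\gamma)\ex[WU^\tr]\\[1ex]
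(1-\gamma)\ex[UW^\tr]&\ex[UU^\tr]
\end{pmatrix}.
\]
We assume only that it is finite.

\begin{condition}\label{cond:info}
$\ex\norm W^2<\infty$ and $\ex\norm U^2<\infty$.
\end{condition}

\begin{theorem}\label{thm:an}
Under Conditions~\ref{cond:id} and~\ref{cond:info}, the matrix $\mathcal I$ is positive definite. With probability tending to one, $M_n$ has exactly one global maximizer on $\R^q\times\R^p$, and
\[
\sqrt n(\hat\eta_n-\ed)\rightsquigarrow\mathrm N(0,\mathcal I^{-1}).
\]
\end{theorem}

For $W=1$, Condition~\ref{cond:info} reads $\ex\norm X^2<\infty$. The delta method for $\alpha=e^\tau$ then yields Theorem~5.1 of \citet{RS} without its exponential moment assumption. In that special case the log-likelihood is concave in $(\alpha,\alpha\beta)$, so convexity arguments in the style of \citet{HP} offer another route. For general $W$ this reparametrization is not available. We use instead an upper bound on the Taylor remainder that is valid on the whole parameter space.

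\section{Conclusion}\label{sec:concl}

Unrestricted likelihood estimation remains valid when the Fr\'echet tail index is log-linear in covariates. The scale covariates need no moments for consistency, and the requirement on the tail covariates is described exactly by the tail of $\lambda(W)$. Asymptotic normality needs nothing beyond finite information.

The necessity in Theorem~\ref{thm:main} concerns all near-maximizers and all scale covariates. Outside the families of Propositions~\ref{prop:poly} and~\ref{prop:one}, we do not characterize consistency of the exact maximizer for one prescribed $X$. We have also assumed independent observations from an exact Fr\'echet law, so block maxima from a domain of attraction are not covered.

\begin{thebibliography}{99}
\bibitem[B\"ucher et~al.(2025)]{BSS} A.~B\"ucher, J.~Segers and T.~Staud. Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression. arXiv:2511.11067, 2025.
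\bibitem[Calafiore and Campi(2005)]{CC} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.}, 102:25--46, 2005.
\bibitem[Crisp and Burridge(1994)]{CB} A.~Crisp and J.~Burridge. A note on nonregular likelihood functions in heteroscedastic regression models. \emph{Biometrika}, 81:585--587, 1994.
\bibitem[Harvey(1976)]{Harvey} A.~C. Harvey. Estimating regression models with multiplicative heteroscedasticity. \emph{Econometrica}, 44:461--465, 1976.
\bibitem[Hjort and Pollard(1993)]{HP} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.
\bibitem[Katchalski and Liu(1979)]{KL} M.~Katchalski and A.~Liu. A problem of geometry in $\R^n$. \emph{Proc. Amer. Math. Soc.}, 75:284--288, 1979.
\bibitem[Kochen and Stone(1964)]{KS} S.~Kochen and C.~Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.}, 8:248--251, 1964.
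\bibitem[Langberg and Schulman(2010)]{LS} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{Proc. 21st ACM--SIAM Symposium on Discrete Algorithms}, 598--607, 2010.
\bibitem[Matou\v{s}ek(2002)]{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem[Perlman(1972)]{Perlman} M.~D. Perlman. On the strong consistency of approximate maximum likelihood estimators. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 263--281, 1972.
\bibitem[Reverbel and Segers(2026)]{RS} M.~Reverbel and J.~Segers. Unrestricted conditional maximum likelihood estimation for a Fr\'echet regression model. arXiv:2609.14607, 2026.
\bibitem[Rockafellar and Wets(1998)]{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Wald(1949)]{Wald} A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.}, 20:595--601, 1949.
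\bibitem[Wang and Tsai(2009)]{WT} H.~Wang and C.-L. Tsai. Tail index regression. \emph{J. Amer. Statist. Assoc.}, 104:1233--1240, 2009.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
Conditioning on $U$ gives $\pr[|G-b^\tr U|<e^{-s}]\le e^{-s}$. By \eqref{eq:ell}, $\pr[\ell_\theta>s]\le e^{-s}$, and integration over $s>T$ proves the first claim. Also, $L(0)=-\ex[G+e^{-G}]=-\gamma-1$.

The map $x\mapsto\exp\ell(h,x-u)$ is the Gumbel density with location $u$ and scale $e^{-h}$. Hence $\ex[\ell_0-\ell_\theta\mid U,W]$ is a Kullback--Leibler divergence. It is strictly positive unless $\delta^\tr W=b^\tr U=0$. For $\theta\ne0$, the latter event has probability less than one by Condition~\ref{cond:id}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unb}]
Choose $b$ with $r_j=0$. For every $i$, the quantity $\exp(s\delta^\tr W_i)\,r_i$ stays bounded as $s\to\infty$. Therefore $nL_n(s\delta,b)=s\sum_i\delta^\tr W_i+O(1)\to\infty$.
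\end{proof}

\section{Proofs for Section~\ref{sec:lev}}\label{app:lev}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
The set $\{\lambda>t\}$ is the union of the half-spaces $\{w:\delta^\tr w>s\}$ over $s>t$ and $\delta\in D_s$. It is thus open.

\emph{Part (i).} Otherwise there are $t_\nu\to\infty$ and $\delta^{(\nu)}\in D_{t_\nu}$ with $\norm{\delta^{(\nu)}}\to\infty$ and $\delta^{(\nu)}/\norm{\delta^{(\nu)}}\to v$. The event $\{v^\tr W\ne0\}$ has positive probability, and on it $\phi(W^\tr\delta^{(\nu)})\wedge t_\nu\to\infty$. This contradicts Fatou's lemma.

\emph{Part (ii).} The open half-spaces $\{w:\delta^\tr w>t\}$, $\delta\in D_t$, cover $\{\lambda>t\}$. Extract a countable subcover, take the first $\delta$ whose half-space contains $w$, and multiply it by $t/(\delta^\tr w)<1$. The result stays in $D_t$ by \eqref{eq:phi}.

\emph{Part (iii).} Put $K=1+\ex[\phi(\delta^\tr W)\wedge t]$. By \eqref{eq:phi}, $\delta/K\in D_{t/K}\subset D_s$ for all $s<t/K$. As $\delta^\tr w/K>s$ for such $s$, we get $\lambda(w)\ge t/K$.

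\emph{Part (iv).} We use the principle that the total sensitivity of a point set is bounded in terms of the dimension; compare \citet{LS}. Let $n=\lceil t/4\rceil$. Let $J$ be the set of $j\le n$ with $\lambda(W_j)>t$ and $\sum_{i\le n,\,i\ne j}|\delta_t(W_j)^\tr W_i|<t$. The matrix $(\delta_t(W_j)^\tr W_i)_{j,i\in J}$ is strictly diagonally dominant, hence nonsingular. Its rank is at most $q$, so $|J|\le q$.

By \eqref{eq:phi},
\begin{equation}\label{eq:abs}
\ex[|\delta^\tr W|\wedge t]\le2,\qquad\delta\in D_t.
\end{equation}
Given $W_j$ with $\lambda(W_j)>t$, Markov's inequality for the sum of the truncated terms shows that $j\notin J$ with probability at most $2(n-1)/t\le1/2$. Thus $n\pr[\lambda(W)>t]/2\le\ex|J|\le q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
The sets $\mathcal C_i=\{\delta:F(\delta,\zeta_i)\le0\}$ are closed and convex. Let $\delta^{(j)}$ be the point of least norm in $\bigcap_{i\ne j}\mathcal C_i$, or zero if this set is empty. It is a measurable function of $(\zeta_i)_{i\ne j}$ \citep[Chapter~14]{RW}, and hence independent of $\zeta_j$.

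Suppose that $\bigcap_i\mathcal C_i$ is nonempty, with point of least norm $\delta^*$. The set $B=\{\delta:\norm\delta<\norm{\delta^*}\}$ and the $\mathcal C_i$ are $q+2$ convex subsets of $\R^q$ with empty intersection. By Helly's theorem, some $q+1$ of them already have empty intersection. This subfamily must include $B$, so it omits some $\mathcal C_j$. Then $\delta^{(j)}=\delta^*\in\mathcal C_j$. The probability in the lemma is therefore at most $\sum_j\pr[\delta^{(j)}\in\mathcal C_j]$. Conditioning on $\delta^{(j)}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
Fix $\eps\in(0,1]$ and $N\ge(k+1)(q+1)$, and let $l=\lfloor N/\{(k+1)(q+1)\}\rfloor$. Within $\{1,\dots,N\}$, fix $k+1$ disjoint groups, each made of $q+1$ disjoint blocks of $l$ indices.

\emph{Step 1: reduction to one group.} Suppose that $\Lambda_{n,k}>\eps$ for some $n\in[N,2N]$, and choose $I$, $j$ and $\delta$ for which the defining ratio exceeds $\eps$. Some group $\mathcal G$ is disjoint from $I$. With $\Phi=\sum_{i\in\mathcal G}\phi(\delta^\tr W_i)$, we have $\delta^\tr W_j>\eps(l+\Phi)$. Replace $\delta$ by $l\delta/(l+\Phi)$. By \eqref{eq:phi}, the new vector satisfies
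\begin{equation}\label{eq:group}
\delta^\tr W_j\ge\eps l\quad\text{and}\quad\sum_{i\in\mathcal B}\phi(\delta^\tr W_i)\le l\quad\text{for each block $\mathcal B$ of $\mathcal G$.}
\end{equation}

\emph{Step 2: a fixed vector.} Let $\delta$ and $w$ be nonrandom with $\delta^\tr w\ge\eps l$. Markov's inequality, the bound $e^{-x}\le1-x/2$ on $[0,1]$, and Lemma~\ref{lem:lambda}(iii) at $t=\eps l$ give
\begin{align*}
\pr\Bigl[\sum_{i=1}^l\phi(\delta^\tr W_i)\le l\Bigr]
&\le e\,\bigl(\ex\exp[-\{\phi(\delta^\tr W)\wedge l\}/l]\bigr)^l\\
&\le\exp\bigl(1-\tfrac12\ex[\phi(\delta^\tr W)\wedge l]\bigr)
\le\exp\Bigl(\frac32-\frac{\eps l}{2\lambda(w)}\Bigr).
\end{align*}

\emph{Step 3: a maximal inequality.} Fix a group $\mathcal G$ and an index $j\notin\mathcal G$, and condition on $W_j=w$. Apply Lemma~\ref{lem:helly} to the blocks of $\mathcal G$, with
\[
F\bigl(\delta,(w_i)_{i\le l}\bigr)=\max\Bigl\{\eps l-\delta^\tr w,\ \sum_{i\le l}\phi(\delta^\tr w_i)-l\Bigr\}.
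\]
The conditional probability that \eqref{eq:group} has a solution is at most $q+1$ times the bound of Step~2. There are at most $2N(k+1)$ pairs $(j,\mathcal G)$, so
\begin{equation}\label{eq:max}
\pr\Bigl[\max_{N\le n\le2N}\Lambda_{n,k}>\eps\Bigr]\le CN\ex\bigl[e^{-cN/\lambda(W)}\bigr],
\end{equation}
where $c$ and $C$ depend only on $k$, $q$ and $\eps$.

\emph{Step 4: the two limits.} We have
\[
N\ex\bigl[e^{-cN/\lambda(W)}\bigr]=\int_0^\infty e^{-s}N\pr[\lambda(W)>cN/s]\,ds.
\]
By Lemma~\ref{lem:lambda}(iv), the integrand is at most $8qse^{-s}/c$. Under the first hypothesis it tends to zero pointwise, and dominated convergence applies. Under the second hypothesis, use
\[
\sum_{\nu\ge1}2^\nu e^{-c2^\nu/\lambda}\le2\int_0^\infty e^{-cx/\lambda}\,dx=2\lambda/c.
\]
The bounds \eqref{eq:max} are then summable along $N=2^\nu$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

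\begin{proof}[Proof of Lemma~\ref{lem:res}]
Condition on the covariates, and fix $J\subset\{1,\dots,n\}$ of size $j>2p$. Choose $J_0\subset J$ such that $(U_l)_{l\in J_0}$ is a basis of the span of $(U_i)_{i\in J}$ with the largest volume among such bases. Take $J_0=\emptyset$ if the span is trivial. By Cramer's rule, $U_i=\sum_{l\in J_0}a_{il}U_l$ with $|a_{il}|\le1$ for all $i\in J$.

Let $0<\eps\le1/(p+1)$. If some $b$ gives $|r_i|\le\eps$ for all $i\in J$, then
\[
\Bigl|G_i-\sum_{l\in J_0}a_{il}G_l\Bigr|=\Bigl|r_i-\sum_{l\in J_0}a_{il}r_l\Bigr|\le(p+1)\eps,\qquad i\in J\setminus J_0.
\]
The left-hand side does not involve $b$. Given $(G_l)_{l\in J_0}$, these are at least $j/2$ independent events, each of probability at most $(p+1)\eps$.

Take $\eps=\eps_j=\{j/(en)\}^4/(p+1)$ and sum over the at most $(en/j)^j$ sets $J$. The probability that, for some $b$, the $j$th smallest of the $|r_i|$ is at most $\eps_j$ is bounded by
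\[
(en/j)^j\{j/(en)\}^{2j}=\{j/(en)\}^j\le e^{-j}j^2/n^2.
\]
This is summable over $j$ and $n$. Almost surely, for all large $n$, the left-hand side of \eqref{eq:res} is therefore at most
\[
\frac1n\sum_{j=1}^n\eps_j^{-1/8}=e^{1/2}(p+1)^{1/8}n^{-1/2}\sum_{j=1}^nj^{-1/2}\le C_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
With $x=h/9$, we have $h+\phi(h/9)=e^x-1+8x\le9e^x$. The inequality of arithmetic and geometric means gives $9e^{h/9}\le e^h|r|+8|r|^{-1/8}$. Together with \eqref{eq:ell}, this yields
\begin{equation}\label{eq:amgm}
\ell(h,r)\le-\phi(h/9)+8|r|^{-1/8}.
\end{equation}
Write $I=I(b)$, $\Lambda=\Lambda_{n,2p}$ and $\Phi=\sum_{i\notin I}\phi(h_i/9)$. The definition of $\Lambda$, applied to $\delta/9$, gives
\begin{equation}\label{eq:top}
\sum_{i\in I}(h_i)_+\le18p\Lambda(n+\Phi)\le(n+\Phi)/2.
\end{equation}
Using $\ell(h_i,r_i)\le h_i$ on $I$ and \eqref{eq:amgm} off $I$, we find
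\[
-2n\le nL_n(\theta)\le(n+\Phi)/2-\Phi+8C_0n.
\]
Hence $n+\Phi\le(6+16C_0)n$.

Finally, $L_n(\theta)-L_n^T(\theta)$ is the average of the terms $(\ell(h_i,r_i)-T)_+$. For $i\in I$, such a term is at most $(h_i)_+$. For $i\notin I$, it is at most $(-\ln|r_i|-T)_+\le8e^{-T/8}|r_i|^{-1/8}$. The claim follows from \eqref{eq:res} and the first inequality in \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wald}]
Add to each of $\R^q$ and $\R^p$ one point $\operatorname{dir}v$ for every unit vector $v$. A sequence converges to $\operatorname{dir}v$ if its norm tends to infinity and its direction tends to $v$. The resulting cosmic closures are homeomorphic to closed balls \citep[Section~3.A]{RW}. Fix a metric on their product, and set $L=-\infty$ at the added points. The complement $\mathcal K$ of $\{\theta\in\R^{q+p}:\norm\theta<\eps\}$ in this product is compact.

\emph{Step 1: local suprema.} Fix $T$ and $\bar\theta=(\bar\delta,\bar b)\in\mathcal K$. Let $s_\nu$ be the supremum of $\ell_\theta\wedge T$ over the finite points $\theta$ at distance less than $1/\nu$ from $\bar\theta$. By continuity, $s_\nu$ is measurable. It decreases to a limit $s_\infty$, and $\ex[s_\nu]\downarrow\ex[s_\infty]$ because $s_\nu\le T$. We claim that
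\begin{equation}\label{eq:local}
\lim_{\nu\to\infty}\ex[s_\nu]\le L(\bar\theta).
\end{equation}
If $\bar\theta$ is finite, then $s_\infty=\ell_{\bar\theta}\wedge T$ and the claim holds. Otherwise it suffices to show that $s_\infty=-\infty$ with positive probability. Write $h=\delta^\tr W$ and $r=G-b^\tr U$, and let $\theta\to\bar\theta$.
\begin{itemize}
\item If $\bar b=\operatorname{dir}v$, then $|r|\to\infty$ on the event $\{v^\tr U\ne0\}$. There $\ell_\theta\le-\ln|r|\to-\infty$.
\item If $\bar b$ is finite and $\bar\delta=\operatorname{dir}v$, consider the event $\{v^\tr W\ne0,\ G\ne\bar b^\tr U\}$. On it, $|h|\to\infty$ and $r$ has a nonzero limit, so $\ell_\theta\le h-e^h|r|\to-\infty$.
\end{itemize}
Both events have positive probability by Condition~\ref{cond:id}. This proves \eqref{eq:local}.

\emph{Step 2: the margin.} By Lemma~\ref{lem:KL}, $L\le\ex[s_\nu]+e^{-T}$ on the ball of radius $1/\nu$ around $\bar\theta$. Since $T$ is arbitrary, \eqref{eq:local} shows that $L$ is upper semicontinuous on $\mathcal K$. It attains its maximum there, and that maximum is less than $L(0)$. Choose $c\in(0,1/4)$ with $\max_{\mathcal K}L<L(0)-c$.

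\emph{Step 3: a finite cover.} Fix $T$ again. By \eqref{eq:local}, each point of $\mathcal K$ is the center of an open ball for which $\ex[s_\nu]<L(0)-c$. Finitely many of these balls cover $\mathcal K$. On each of them, $L_n^T$ is bounded by an average of $n$ iid copies of the corresponding $s_\nu$. The strong law for variables bounded above completes the proof.
\end{proof}

All negative results come from one exceptional observation, through the following lemma.

\begin{lemma}\label{lem:exc}
Let $Z_1,Z_2,\dots$ be iid, let $\mathcal A_n$ be measurable sets, and put $\pi_n=\pr[Z_1\in\mathcal A_n]$. Let $F_n$ be an event that depends symmetrically on $Z_1,\dots,Z_n$. Suppose that there is $c>0$ such that, for all large $n$, there are disjoint events
\[
E_{n,j}\subset F_n\cap\{Z_j\in\mathcal A_n\}\quad\text{with}\quad\pr[E_{n,j}]\ge c\pi_n,\qquad j=1,\dots,n.
\]
Then $\pr[F_n]\ge cn\pi_n$ for large $n$. If $\sum_n\pi_n=\infty$, then almost surely $F_n$ occurs infinitely often.
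\end{lemma}

\begin{proof}
The first claim is immediate. For the second, put $E_n=E_{n,n}$, discarding finitely many $n$. Since $\sum_n\pr[E_n]=\infty$, the inequality of \citet{KS} gives
\[
\pr[E_n\text{ infinitely often}]\ge\limsup_{N\to\infty}
\frac{(\sum_{n\le N}\pr[E_n])^2}{\sum_{m,n\le N}\pr[E_m\cap E_n]}.
\]
The right-hand side is at least $c^2$, because $\pr[E_n]\le\pi_n$ and $\pr[E_m\cap E_n]\le\pi_m\pi_n$ for $m\ne n$. The event that $F_n$ occurs infinitely often is invariant under finite permutations of the $Z_i$. By the Hewitt--Savage zero--one law, it has probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: sufficiency.} Fix $\eps>0$, take $c$ from Lemma~\ref{lem:wald}, and choose $T$ with $8C_0e^{-T/8}\le c/4$. When the hypotheses of Lemma~\ref{lem:trunc} hold,
\[
\sup_{\norm\theta\ge\eps}L_n(\theta)\le\max\Bigl\{-2,\ \sup_{\norm\theta\ge\eps}L_n^T(\theta)+\frac c4+18p(6+16C_0)\Lambda_{n,2p}\Bigr\}.
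\]
We have $L_n(0)\to L(0)$ almost surely, and $L(0)-c>-2$. Lemmas~\ref{lem:res} and~\ref{lem:wald} and Theorem~\ref{thm:lev} therefore give $\Delta_n(\eps)\le-c/2$. This holds with probability tending to one under \eqref{eq:weak}, and almost surely for all large $n$ under \eqref{eq:strong}. The sufficiency statements in (i) and (ii) follow, as do the statements about the CMLE.

\emph{Step 2: the covariate in (iii).} Let $S$ be uniform on $(0,1)$ and such that, for each $t$, the events $\{\lambda(W)>t\}$ and $\{S<\pr[\lambda(W)>t]\}$ agree almost surely. For instance, evaluate $\pr[\lambda(W)>x]+S'\pr[\lambda(W)=x]$ at $x=\lambda(W)$, with $S'$ an independent uniform variable. Let $\xi=\pm e^{1/S}$ with an independent fair sign, and put
\[
X=e^{-\tau_\dagger^\tr W}(W,\xi),\qquad\text{so that}\qquad U=(W,\xi).
\]
By the symmetry of the sign, an almost sure linear relation among the coordinates of $U$ cannot involve $\xi$. Condition~\ref{cond:id} thus holds.

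\emph{Step 3: the cost of an ordinary observation.} For $s\in[0,2]$, we have $\ell(h,G+h+s)\ge-\chi(h,G)$, where
\[
\chi(h,G)=|h|+e^h(|G|+|h|+2)+\exp\{-e^h(G+h)\}.
\]
With $a=e^h$, the last term has expectation $a^{-a}\Gamma(1+a)$, which is bounded on $(0,\infty)$ by Stirling's formula. Hence there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:chi}
\ex[\chi(h,G)]\le C_1\{1+\phi(2h)\},\qquad h\in\R.
\end{equation}

\emph{Step 4: the exceptional events.} Put $K=32C_1+8$ and $Z_i=(W_i,S_i,\xi_i,G_i)$. Let $\mathcal A_n$ be defined by $\lambda(W)>Kn$, $S<1/(8n)$ and $|G|\le1$. Then
\[
\pi_n=\pr[|G|\le1]\,\min\{\pr[\lambda(W)>Kn],\,1/(8n)\}.
\]
If $Z_j\in\mathcal A_n$, take $\delta=\delta_{Kn}(W_j)/2$ from Lemma~\ref{lem:lambda}(ii). Then $h_j=Kn/2$ and $2\delta\in D_{Kn}$. Let $E_{n,j}$ be the event that
\[
Z_j\in\mathcal A_n,\qquad\min_{i\ne j}S_i\ge\frac1{4n},\qquad\sum_{i\ne j}\chi(h_i,G_i)\le16C_1n,
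\]
where $i$ ranges over $\{1,\dots,n\}$. These events are disjoint in $j$.

Condition on $Z_j$, with $Z_j\in\mathcal A_n$. The second requirement fails with probability at most $1/4$. The probability that $\phi(2h_i)\ge Kn$ for some $i\ne j$ is at most $1/K\le1/8$. By \eqref{eq:chi}, the sum of $\chi(h_i,G_i)$ over those $i\ne j$ with $\phi(2h_i)<Kn$ has mean at most $2C_1n$. It exceeds $16C_1n$ with probability at most $1/8$. Altogether, $\pr[E_{n,j}]\ge\pi_n/2$.

\emph{Step 5: a distant parameter with a large likelihood.} On $E_{n,j}$, put
\[
b=\bigl(-\delta-e_1,\ (G_j+h_j+1)/\xi_j\bigr),
\]
where $e_1$ is the first unit vector of $\R^q$. Then
\[
r_i=G_i+h_i+1-(G_j+h_j+1)\,\xi_i/\xi_j.
\]
In particular $r_j=0$, so $\ell(h_j,r_j)=Kn/2-1$. For $i\ne j$, the last term in $r_i$ is at most $(Kn/2+2)e^{-4n}\le1$ in absolute value once $n$ is large. By Step~3,
\[
nL_n(\theta)\ge Kn/2-1-16C_1n\ge0.
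\]
Since $L_n(0)\le-1$ and $\norm\theta\ge\max(\norm\delta,\norm{\delta+e_1})\ge1/2$, we obtain $E_{n,j}\subset F_n:=\{\Delta_n(1/2)\ge1\}$.

\emph{Step 6: necessity.} If \eqref{eq:weak} fails, then $\limsup_nn\pi_n>0$ by monotonicity of the tail. If \eqref{eq:strong} fails, then $\sum_\nu2^\nu\pr[\lambda(W)>K2^\nu]=\infty$. Hence $\sum_\nu2^\nu\pi_{2^\nu}=\infty$, and $\sum_n\pi_n=\infty$ by Cauchy's condensation test. Lemma~\ref{lem:exc} now proves (iii).

Finally, enumerate a countable dense subset of $\{\eta:\norm{\eta-\ed}\ge1/2\}$. Let $\tilde\eta_n$ be its first point with $M_n(\eta)\ge M_n(\ed)$, or $\ed$ if there is none. This measurable sequence always satisfies $M_n(\tilde\eta_n)\ge M_n(\ed)$, and $\norm{\tilde\eta_n-\ed}\ge1/2$ on $F_n$. So (iii) implies the necessity statements in (i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
\emph{Step 1: an upper bound for the leverage.} Let $t$ be large, let $Q=t^{1/a}$, and let $\delta=(c_0,\dots,c_d)\in D_t$. Write $\psi(v)=\sum_lc_lv^l$. By Lemma~\ref{lem:lambda}(i), $|c_l|\le R$. Constants below do not depend on $t$ or $\delta$.

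We have $\pr[3^{-1/a}Q\le V\le Q]=2/t$, whereas $\pr[\phi(\psi(V))\ge t]\le1/t$. So some $v_0\in[3^{-1/a}Q,Q]$ has $\phi(\psi(v_0))<t$, which implies
\begin{equation}\label{eq:v0}
-t-1\le\psi(v_0)\le2\ln t.
\end{equation}
Let $B_t$ be the supremum of $\ln t+\sum_{l<d}|c_l|Q^l$ over $D_t$. The upper bound in \eqref{eq:v0} gives $(c_d)_+Q^d\le CB_t$. Therefore $\psi(v)\le CB_t\max(1,v/Q)^d$ for $v\ge1$. If $B_t=o(t)$, then $\lambda(W)>t$ forces $V\ge Q\{t/(CB_t)\}^{1/d}$, so that
\begin{equation}\label{eq:Bt}
t\pr[\lambda(W)>t]\le(CB_t/t)^{a/d}.
\end{equation}
We always have $B_t\le C(\ln t+t^{(d-1)/a})$. If $a>d-1$, the bound \eqref{eq:Bt} thus decays like a power of $t$, which proves (i).

\emph{Step 2: the case $a=d-1$.} Now $Q^{d-1}=t$, and the two bounds in \eqref{eq:v0} give $|c_d|\le C/Q$. For $Q^{1/4}\le v\le Q^{1/2}$, it follows that
\[
|\psi(v)-c_{d-1}v^{d-1}|\le CQ^{-1/4}v^{d-1}\quad\text{and}\quad|\psi(v)|\le Ct^{1/2}\le t.
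\]
Since $\ex[V^{d-1};\,Q^{1/4}\le V\le Q^{1/2}]=(\ln t)/4$, inequality \eqref{eq:abs} yields $|c_{d-1}|\le8/\ln t+CQ^{-1/4}$. Hence $B_t\le Ct/\ln t$, and \eqref{eq:Bt} implies \eqref{eq:weak}.

\emph{Step 3: unboundedness for $a\le d-1$.} Let now $Q=n^{1/a}$, and put
\[
\mu_n=nQ^{1-d}\ex[V^{d-1};\,V\le Q],\qquad s_n=2+(12\mu_n)^{1/d}.
\]
Then $\mu_n=\ln n$ if $a=d-1$, and $\mu_n\le a/(d-1-a)$ if $a<d-1$. Take $\mathcal A_n=\{V>s_nQ\}$, so that $\pi_n=s_n^{-a}/n$. Let $E_{n,j}$ be the event that
\[
V_j>s_nQ,\qquad\max_{i\ne j}V_i\le Q,\qquad\sum_{i\ne j}V_i^{d-1}\le6\mu_nQ^{d-1}.
\]
These events are disjoint in $j$. Since $(1-1/n)^{n-1}\ge1/e$, Markov's inequality for the sum restricted to $V_i\le Q$ gives $\pr[E_{n,j}]\ge(1/e-1/6)\pi_n$.

Choose $\delta$ with $\delta^\tr W=V^{d-1}(V-Q)$. On $E_{n,j}$, we have $\delta^\tr W_i\le0$ for $i\ne j$, and
\[
\sum_i\delta^\tr W_i\ge V_j^d/2-6\mu_nQ^d>0.
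\]
By Lemma~\ref{lem:unb}, $E_{n,j}\subset F_n:=\{\sup_\eta M_n(\eta)=\infty\}$ up to a null set. If $a<d-1$, then $n\pi_n$ is bounded away from zero. If $a=d-1$, then $\pi_n$ is of order $n^{-1}(\ln n)^{-(d-1)/d}$, which is not summable. Lemma~\ref{lem:exc} completes the proof of (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $Q(s)=\exp\{(\ln s)^{1/\kappa}\}$, so that $\pr[V>Q(s)]=1/s$. For fixed $c>0$ and $x=\ln s\to\infty$,
\begin{equation}\label{eq:slow}
s\pr[V>s^cQ(s)]=\exp\{x-(x^{1/\kappa}+cx)^\kappa\}=\exp\{-(c\kappa+o(1))x^{2-1/\kappa}\}.
\end{equation}

Let $t$ be large and $(c_0,c_1)\in D_t$. As for \eqref{eq:v0}, some $v_0\ge Q(t/2)$ satisfies $c_0+c_1v_0\le2\ln t$. Since $|c_0|\le R$, we get $c_1\le3\ln t/Q(t/2)$. Hence $\lambda(W)>t$ implies $V>(t/2)^{1/2}Q(t/2)$. If $\kappa>1/2$, the right-hand side of \eqref{eq:slow} is integrable at infinity with respect to $dx=ds/s$. Taking $s=t/2$ and $c=1/2$ proves \eqref{eq:strong}.

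If $\kappa\le1/2$, take $\mathcal A_n=\{V>nQ(n)\}$. By \eqref{eq:slow} with $c=1$, $\liminf_nn\pi_n>0$. The disjoint events $E_{n,j}=\{V_j>nQ(n),\ \max_{i\ne j}V_i\le Q(n)\}$ have probability at least $\pi_n/e$. On each of them, Lemma~\ref{lem:unb} applies almost surely with $\delta^\tr W=V-Q(n)$. Lemma~\ref{lem:exc} concludes.
\end{proof}

\section{Proofs for Section~\ref{sec:an}}\label{app:an}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
For $z=(h,u)\in\R^2$, let $f(z,G)=\ell(h,G-u)$. Derivatives of $f$ are taken with respect to $z$. Let $A_i$ be the $2\times(q+p)$ matrix with $A_i\theta=(\delta^\tr W_i,b^\tr U_i)$, and put $N_i=\norm{A_i}$. Then $L_n(\theta)=n^{-1}\sum_if(A_i\theta,G_i)$, the matrix $A_i$ is independent of $G_i$, and $\ex[N_1^2]<\infty$.

\emph{Step 1: score and Hessian.} With $Z=e^{-G}$, which is unit exponential,
\[
\nabla f(0,G)=\begin{pmatrix}1-G(1-Z)\\1-Z\end{pmatrix},\qquad
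\nabla^2f(0,G)=\begin{pmatrix}-G(1-Z)-G^2Z&1-Z+GZ\\1-Z+GZ&-Z\end{pmatrix}.
\]
The identities $\ex[Z^{s-1}(\ln Z)^k]=\Gamma^{(k)}(s)$ show, as in \citet[Appendix~D]{RS}, that the gradient is centered with covariance matrix
\[
J=\begin{pmatrix}\pi^2/6+(1-\gamma)^2&1-\gamma\\1-\gamma&1\end{pmatrix},
\]
and that the Hessian has mean $-J$. Since $\det J=\pi^2/6$, the matrix $J$ is positive definite. By Condition~\ref{cond:id}, so is $\mathcal I=\ex[A_1^\tr JA_1]$. The central limit theorem and the law of large numbers give
\begin{equation}\label{eq:clt}
\sqrt n\,\nabla L_n(0)\rightsquigarrow\mathrm N(0,\mathcal I),\qquad\nabla^2L_n(0)\to-\mathcal I\quad\text{almost surely.}
\end{equation}

\emph{Step 2: a one-sided bound on the remainder.} Let $H(G)=\sup_{\norm z\le1}\norm{\nabla^2f(z,G)}$. Direct differentiation gives $H(G)\le C(1+G^2)\exp\{e\,(-G)_+\}$. This is integrable, since $\ex[e^{-sG}]=\Gamma(1+s)<\infty$ for all $s>0$ and $G$ has moments of all orders. Define
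\begin{align*}
\rho(z,G)&=f(z,G)-f(0,G)-z^\tr\nabla f(0,G)-\tfrac12z^\tr\nabla^2f(0,G)z,\\
\omega(s,G)&=\sup_{0<\norm z\le s}\rho(z,G)_+/\norm z^2.
\end{align*}
For $\norm z\le1$, Taylor's formula gives $\rho(z,G)\le H(G)\norm z^2$. For $\norm z>1$, \eqref{eq:ell} gives $f(z,G)\le h\le\norm z^2$. Hence, for every $s>0$,
\[
\omega(s,G)\le1+|f(0,G)|+\norm{\nabla f(0,G)}+H(G),
\]
which is integrable. Moreover, $\omega(s,G)\to0$ as $s\downarrow0$.

\emph{Step 3: the rate.} Since $\ex\norm W<\infty$, \eqref{eq:strong} holds. By Step~1 of the proof of Theorem~\ref{thm:main}, there is a nonrandom sequence $\eps_n\downarrow0$ with $\pr[\Delta_n(\eps_n)<0]\to1$. For $\norm\theta\le\eps_n$,
\[
L_n(\theta)-L_n(0)\le\theta^\tr\nabla L_n(0)+\tfrac12\theta^\tr\nabla^2L_n(0)\theta
+\norm\theta^2\,\frac1n\sum_{i=1}^nN_i^2\,\omega(\eps_nN_i,G_i).
\]
The last average has mean tending to zero, by Step~2, independence and dominated convergence. At a global maximizer the left-hand side is nonnegative. By \eqref{eq:clt}, with probability tending to one, global maximizers of $L_n$ exist and all of them satisfy
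\[
\norm\theta\le C\norm{\nabla L_n(0)}=O_{\pr}(n^{-1/2}).
\]

\emph{Step 4: uniqueness and the limit law.} Let
\[
\omega_1(s,G)=\sup_{\norm z\le s\wedge1}\norm{\nabla^2f(z,G)-\nabla^2f(0,G)}\le2H(G),
\]
and fix $B>0$. Since $\ex[N_1^2]<\infty$, we have $\max_{i\le n}N_i\le\sqrt n/B$ with probability tending to one. On that event,
\[
\sup_{\norm\theta\le B/\sqrt n}\norm{\nabla^2L_n(\theta)-\nabla^2L_n(0)}
\le\frac1n\sum_{i=1}^nN_i^2\,\omega_1(BN_i/\sqrt n,G_i).
\]
The right-hand side again has mean tending to zero. Thus $\nabla^2L_n\to-\mathcal I$ in probability, uniformly on the ball of radius $B/\sqrt n$. In particular, $L_n$ is strictly concave on this ball with probability tending to one. As $B$ is arbitrary, Step~3 shows that the global maximizer $\hat\theta_n=\hat\eta_n-\ed$ is unique with probability tending to one. On that event,
\[
0=\nabla L_n(\hat\theta_n)=\nabla L_n(0)+\Bigl(\int_0^1\nabla^2L_n(s\hat\theta_n)\,ds\Bigr)\hat\theta_n
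=\nabla L_n(0)-\{\mathcal I+o_{\pr}(1)\}\hat\theta_n.
\]
The theorem now follows from \eqref{eq:clt} and Slutsky's lemma.
\end{proof}

\end{document}
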